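# On exact recovery of a Lévy-driven linear noise from its periodogram in continuous-time regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time regression model with Lévy-driven linear noise is observed on a fixed finite interval. For a wide class of kernels it is proved that, if the driving process has no Gaussian component and makes at least three jumps, one residual periodogram determines the normalized spectral density without error. If the jump activity is infinite, the periodogram of the observations also determines the kernel, including its phase, and the observed path, up to trivial symmetries. Both conclusions fail in the presence of a Gaussian component.

## 1 Introduction

Frequency-domain inference about the noise in a regression model starts by replacing the observations with the periodogram of the residuals. The phase of the Fourier transform is discarded at this step. This paper asks what is lost with it when time is continuous and the noise is a Lévy-driven linear process.

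In the usual theory the periodogram is an inconsistent estimator of the spectral density and has to be averaged over frequencies. Whittle's method [1] is built on such averages. Their limit theory for Lévy-driven processes is developed in Avram et al. [2] and Bai et al. [3]. To distinguish kernels with the same spectral density one turns to higher-order spectra, as in Lii and Rosenblatt [4].

Ivanov, Leonenko and Orlovskyi [5] studied the Whittle estimator computed from the residual periodogram in nonlinear regression with Lévy-driven noise. They proved its consistency and its asymptotic normality at rate $T^{1/2}$. The jumps of the driving process enter their limit law only through a kurtosis term, which enlarges the covariance matrix.

We show that the same periodogram contains much more. For pure-jump noise it determines the shape of the spectral density exactly, at a fixed $T$ and however the regression has been fitted (Theorem 1 and Corollary 1). With infinitely many jumps, the periodogram of the observations loses only the sign of the path and the direction of time (Theorem 2). In particular, it distinguishes kernels with the same spectral density. An arbitrarily small Gaussian component destroys both properties (Theorem 3).

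Related facts are known when the whole path is available. Bartosz and Kania [6] showed that the laws of Ornstein–Uhlenbeck processes with different drift operators are equivalent under a nondegenerate Gaussian component, while for pure-jump noise absolute continuity forces the processes to coincide. Brockwell and Schlemm [7] recovered the driving process from a continuous record of a CARMA process. For Gaussian random potentials, Lassas et al. [8] recovered the principal symbol of the covariance from frequency-averaged scattering data of one realization. Theorem 1 recovers a full symbol.

Our question is also one of phase retrieval. In one dimension uniqueness generally fails, because zeros of the Fourier transform can be reflected in the real axis; see Akutowicz [9], Walther [10] and the survey [11]. The closest positive results known to us concern finitely many singularities of known shape: spikes in Ranieri et al. [12], spikes and splines in Beinert and Plonka [13], and unions of intervals in Xia and Xu [14]. We take from this literature the idea of reconstructing a set from its differences. Here, however, the singularities have an unknown shape, may be dense, and need not have summable sizes. They are also mixed with an unknown trend and with edge effects, which may dominate the periodogram at high frequencies. The tool for separating these contributions is Lemma 1.

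The theorems assert uniqueness among the typical paths of all models in a class. Stability under perturbation of the periodogram is not studied.

## 2 Setting

Fix $T>0$. The observations are
$$X(t)=g(t,\alpha_0)+\varepsilon(t),\quad t\in[0,T],\qquad \varepsilon(t)=\int_{\mathbb R}\hat a(t-s)\,dL(s).$$
Here $L$ is a two-sided Lévy process with Gaussian coefficient $b\ge0$ and Lévy measure $\Pi$, defined on its completed canonical probability space.

**A₁.** $\mathrm EL(1)=0$, $0<d_2=\mathrm EL^2(1)<\infty$, the kernel $\hat a\in L_2(\mathbb R)$ is real, and $\varepsilon$ is measurable.

The spectral density of $\varepsilon$ is $f=(2\pi)^{-1}d_2|a|^2$, where $a(\lambda)=\int\hat a(t)e^{-i\lambda t}dt$. Its covariance function is denoted by $B$. The kernel need not be causal or integrable.

**Definition 1.** A smooth complex function $u$ on a half-line $[\lambda_0,\infty)$ is a *symbol* if for some $m\ge0$
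$$|u^{(k)}(\lambda)|\le C_k\lambda^{m-k},\qquad k=0,1,\dots.$$
It is an *analytic symbol* if one can take $C_k=A^{k+1}k!$. A function is *flat* if it is $O(\lambda^{-n})$ as $\lambda\to+\infty$ for every $n$. It is *exponentially small* if it is $O(e^{-\delta\lambda})$ for some $\delta>0$.

Both classes of symbols are closed under sums, products and complex conjugation. We write $u\simeq v$ when $u-v$ is flat.

**A₂.** The function $a$ is a symbol, and for some $\nu>\frac12$ the product $\lambda^\nu|a(\lambda)|$ lies between two positive constants for large $\lambda$.

**A₃.** There are $c\in\mathbb C\setminus\{0\}$, $\zeta_j\in\mathbb C\setminus(0,\infty)$ and real $\nu_j$ with $\sum\nu_j>\frac12$ such that, with continuous branches of the powers,
$$a(\lambda)=c\prod_{j=1}^n(\lambda-\zeta_j)^{-\nu_j},\qquad\lambda>0.$$

By Cauchy's estimates, **A₃** implies **A₂** with an analytic symbol. Condition **A₃** holds for all CARMA processes, for the Gamma kernels and for the well-balanced Ornstein–Uhlenbeck process. It also holds for the long-memory Riesz–Bessel transfer function $(i\lambda)^{-\nu_1}(1+i\lambda)^{-\nu_2}$. Condition **A₂** further admits the square integrable functions $1/\sum A_j(i\lambda)^{\beta_j}$ arising from fractional differential equations [15].

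For real $x\in L_2[0,T]$ put
$$F_x(z)=\int_0^Te^{-izt}x(t)\,dt,\qquad I_T^x(\lambda)=\frac{|F_x(\lambda)|^2}{2\pi T},\qquad x^\#(t)=x(T-t).$$
The functions $\pm x$ and $\pm x^\#$ have the same periodogram $I_T^x$. Since $I_T^x$ is analytic, it is enough to know it on any interval of frequencies.

Let $\widehat\alpha_T$ be an arbitrary estimator, for instance the least squares estimator. The residual periodogram is $I_T^r$, where
$$r=\varepsilon+h,\qquad h=g(\cdot,\alpha_0)-g(\cdot,\widehat\alpha_T).$$

**Definition 2.** A periodogram $I$ *determines* an object $Y$, random or not, in a class of models if there is a map $\Psi$, common to the whole class, such that $\Psi(I)=Y$ a.s. in each model. Determination *on an event* requires this equality a.s. on that event. Determination *up to* certain transformations refers to the equivalence class of $Y$.

Thus $\Psi$ may not depend on the regression function, the kernel or the Lévy measure.

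## 3 Recovery of the spectral density

The only assumption on the regression is the following.

**C₁.** The paths of $h$ belong to $C^\infty[0,T]$.

**Theorem 1.** *Consider the class of models satisfying **A₁**, **A₂**, **C₁** and $b=0$. On the event that $L$ has at least three jumps in $(0,T)$, the residual periodogram determines $f$ up to a positive constant factor and a flat summand.*

*If $\Pi(\mathbb R)=\infty$, this event has probability one. The residual periodogram then also determines the times and sizes of all jumps of $L$ in $(0,T)$, up to the reflection $t\mapsto T-t$ and a common factor in the sizes.*

**Corollary 1.** *If **A₂** is replaced by **A₃**, then on the same event the residual periodogram determines $f(\lambda)/B(0)$ for all $\lambda\neq0$, and hence the whole correlation function of the noise.*

*Remark 1.* The proof allows $h$ to be any smooth process. In this generality the flat summand cannot be removed from Theorem 1, because a flat change of $a$ changes $\varepsilon$ by a process with smooth paths.

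The proof rests on six lemmas. The first four are deterministic.

Put $e_s(\lambda)=e^{-is\lambda}$. We call the intervals $[n^3,(n+1)^3]$ *windows*, and finite unions of consecutive windows *blocks*. Let $M_\Delta$ denote the mean value over $\Delta$, and let
$$\|G\|=\limsup_{n\to\infty}M_{[n^3,(n+1)^3]}|G|.$$
Denote by $\mathcal B$ the space of functions that can be approximated in this seminorm by finite linear combinations of the $e_s$, $s\in\mathbb R$. It is a variant of the Besicovitch space of almost periodic functions.

For $G\in\mathcal B$ the coefficients $c_s(G)=\lim M_\Delta(Ge_{-s})$ exist as the left end of the block $\Delta$ tends to infinity. The *frequencies* of $G$ are the $s$ with $c_s(G)\ne0$. A finite-dimensional subspace of $\mathcal B$ is called *faithful* if the zero function is its only element without frequencies.

**Lemma 1.** *Let $G_1,\dots,G_N$ belong to a faithful space and let $u_1,\dots,u_N$ be symbols. If $\sum u_jG_j$ is flat, then $\sum u_jc_s(G_j)$ is flat for every $s$. For analytic symbols the same holds with "exponentially small" in place of "flat".*

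*Proof.* After expanding in a basis, we may assume that the functions $s\mapsto c_s(G_j)$ are linearly independent. We must then show that the vector $u=(u_j)$ is flat or exponentially small, respectively.

Let $\Delta$ be a block with a large left end $R=n^3$. Let $P$ be the Taylor polynomial of $u$ at $R$ of degree $d\ge m$, and put $\rho=\max_\Delta|u-P|$. Lemma A.1 gives constants $\eta>0$ and $C>1$ such that, for $d\le\eta|\Delta|$,
$$\max_\Delta|u|\le\rho+C^{d+1}\Big(\sup_\Delta\Big|\sum u_jG_j\Big|+\rho\,M_\Delta|G|\Big),\qquad G=(G_j).\tag{1}$$
The means $M_\Delta|G|$ are bounded.

For the first assertion take $\Delta$ to be a window and keep $d$ fixed. Since $|\Delta|\le7R^{2/3}$, we have $\rho=O(R^{m-(d+1)/3})$. By (1), $\max_\Delta|u|$ has the same order, and $d$ is arbitrary.

For the second assertion suppose that $|u^{(k)}|\le A^{k+1}k!\lambda^{m-k}$ and $\sum u_jG_j=O(e^{-\delta\lambda})$. Choose $\Delta$ with
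$$R/(4AC)\le|\Delta|\le R/(2AC).$$
Take $d=\lfloor\eta'R\rfloor$, where $0<\eta'\le\eta/(4AC)$ and $\eta'\log C<\delta$. Then $\rho\le AR^m(2C)^{-d-1}$, so the right-hand side of (1) decreases exponentially in $R$. These blocks cover a half-line. ∎

For $S\subset(0,T)$ write $S^+=S\cup\{0,T\}$. The next lemma is an easy case of the turnpike problem; compare [12].

**Lemma 2.** *Let $S\cup\{T\}$ be linearly independent over $\mathbb Q$. Then each nonzero element of $S^+-S^+$ has only one representation as a difference. Any set $D\subset\mathbb R$ with $D-D\subset S^+-S^+$ lies in a translate of $S^+$ or of $-S^+$.*

*Proof.* Two equally long lists of elements of $S^+$ with the same sum agree up to order. This gives the first claim.

Fix $t_0\in D$ and assign to every other $t\in D$ the pair $(p,q)$ with $t-t_0=p-q$. Let $t'\ne t$ have the pair $(p',q')$, and write $t-t'=p''-q''$. Then
$$p+q'+q''=q+p'+p''.$$
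If $p\ne p'$ and $q\ne q'$, both $p$ and $q'$ must be matched with the single entry $p''$, which is impossible. So any two pairs share a coordinate. It follows that all pairs share the first coordinate or all share the second. ∎

Let
$$\chi(\lambda)=T^{-1}\int_0^Te_t(\lambda)\,dt=\frac{1-e_T(\lambda)}{i\lambda T}.$$
Given $S\subset(0,T)$ and nonzero real numbers $J_t$, $t\in S$, put $J_t=0$ for $t\notin S$ and
$$Z^\delta=\sum_{|J_t|>\delta}J_t(e_t-\chi),\qquad\delta>0.$$

**Definition 3.** A function $Z$ is a *jump sum* with times $S$ and sizes $J_t$ if:

1. $S$ is finite or dense in $(0,T)$, and $S\cup\{T\}$ is linearly independent over $\mathbb Q$;
2. each $Z^\delta$ has finitely many terms, and $Z^\delta\to Z$ pointwise as $\delta\downarrow0$;
3. $\liminf_{\delta\downarrow0}\big\|\,|Z-Z^\delta|^2\big\|=0$.

A nonzero real multiple of a jump sum is a jump sum. So is $Z^\#=e_T\overline Z$, whose times are $T-S$, because $e_T\overline\chi=\chi$.

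By property 3 and the Cauchy–Schwarz inequality, $Z$ and $|Z|^2$ belong to $\mathcal B$. Moreover $c_t(Z)=J_t$, and $c_{t-t'}(|Z|^2)=J_tJ_{t'}$ for distinct $t,t'\in S$. Consider the functions
$$|Z|^2,\quad Z,\quad\overline Z,\quad Z^\#,\quad\overline{Z^\#},\quad e_T,\quad e_{-T},\quad1.\tag{2}$$
The nonzero frequencies of the first seven form the sets $(S-S)\setminus\{0\}$, $S$, $-S$, $T-S$, $S-T$, $\{T\}$ and $\{-T\}$. These sets are pairwise disjoint by Lemma 2.

The series defining $Z$ need not converge absolutely, so the next statement requires a proof.

**Lemma 3.** *If $Z_1,Z_2$ are jump sums with infinite sets of times, then the functions (2) built from $Z_1$ and from $Z_2$ together span a faithful space.*

*Proof.* Let $G=k_1|Z_1|^2+k_2|Z_2|^2+G'$ have no frequencies, where $G'$ is a combination of the remaining functions.

Suppose $k_1\ne0$. The nonzero frequencies of $|Z_1|^2$ can be cancelled only by functions built from $Z_2$, so $S_1-S_1\subset S_2^+-S_2^+$. Since $S_1$ is dense in $(0,T)$, Lemma 2 gives $S_1\subset S_2$, after replacing $Z_2$ by $Z_2^\#$ if necessary. Then
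$$k_1J^{(1)}_tJ^{(1)}_{t'}+k_2J^{(2)}_tJ^{(2)}_{t'}=0\qquad\text{for distinct }t,t'\in S_2.$$
Hence $k_2\ne0$ and $S_1=S_2$. The ratios $J_t^{(2)}/J_t^{(1)}$ have constant pairwise products, so they all equal one number $\gamma$, with $\gamma^2=-k_1/k_2$. By property 2, $Z_2=\gamma Z_1$, and therefore $G=G'$. The case $k_2\ne0$ is symmetric. So $G=G'$ in all cases.

The terms $1,e_T,e_{-T}$ cannot occur in $G'$. Its part with frequencies in $(0,T)$ is $Y_1+Y_2$, where $Y_i=p_iZ_i+q_iZ_i^\#$, and all coefficients of this part vanish. Put $l_i=(|p_i|^2+|q_i|^2)^{1/2}$. If one of $l_1,l_2$ is zero, so is the other, and there is nothing to prove.

Otherwise note that each pair $\{t,T-t\}$ contains at most one point of $S_i$. If $J$ is the size attached to that point, the two coefficients of $Y_i$ on the pair form a vector of length $l_i|J|$. This length is the same for $i=1,2$. Truncating $Z_i$ at the level $\delta/l_i$ therefore retains the same pairs in $Y_1$ and $Y_2$. The truncated functions are finite combinations of the $e_t-\chi$ with opposite coefficients, so they cancel identically. Letting $\delta\downarrow0$ gives $Y_1+Y_2=0$.

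The part with frequencies in $(-T,0)$ is treated by conjugation. ∎

**Definition 4.** A real function $x\in L_2[0,T]$ is *admissible with the pair* $(a,Z)$ if $a$ satisfies **A₂**, $Z$ is a jump sum, and for some symbols $U,V$
$$F_x\simeq aZ+U+e_TV.\tag{3}$$

Since $F_{x^\#}=e_T\overline{F_x}$ on $\mathbb R$, the function $x^\#$ is then admissible with the pair $(\overline a,Z^\#)$.

**Lemma 4.** *Let $x_1,x_2$ be admissible with pairs $(a_1,Z_1)$, $(a_2,Z_2)$ and have the same periodogram. If $S_1$ has at least three points, then $|a_1|^2\simeq\gamma^2|a_2|^2$ for some real $\gamma\ne0$. If $S_1$ is infinite, $\gamma$ can be chosen so that in addition $Z_2=\gamma Z_1$ or $Z_2=\gamma Z_1^\#$.*

*Proof.* If $S_i$ is finite, move the multiple of $a_i\chi$ in (3) into $U_i+e_TV_i$. In either case define symbols
$$w_i(0)=U_i,\qquad w_i(T)=V_i,\qquad w_i(t)=J_t^{(i)}a_i\quad(t\in S_i).$$
Put $W_i(t-t')=w_i(t)\overline{w_i(t')}$ for distinct $t,t'\in S_i^+$, and $W_i(s)=0$ for all other $s\ne0$.

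The squared modulus of the right-hand side of (3) is a linear combination with symbol coefficients. It involves the functions (2) if $S_i$ is infinite, and finitely many exponentials if $S_i$ is finite.

The space spanned by all these functions for $i=1,2$ is faithful. If both sets are infinite, this is Lemma 3. If just one is infinite, the first five functions in (2) have infinite disjoint sets of frequencies, which finitely many exponentials cannot cancel. If both are finite, the claim is clear. Lemma 1 applied to $|F_{x_1}|^2=|F_{x_2}|^2$ now yields
$$W_1(s)\simeq W_2(s),\qquad s\ne0.\tag{4}$$

Since $|a_1|^2$ is not flat, $S_1-S_1\subset S_2^+-S_2^+$. By Lemma 2, after replacing $x_2$ by $x_2^\#$ if necessary, $S_1+\tau\subset S_2^+$ for some $\tau$. Take $t_1<t<t_2$ in $S_1$. The middle point $t+\tau$ lies in $S_2$, and
$$|w_2(t+\tau)|^2\,W_2(t_1-t_2)=W_2(t_1-t)\,W_2(t-t_2).$$
Substitute (4) and divide by $W_1(t_1-t_2)$. By **A₂** the division preserves flatness. We obtain
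$$\big(J^{(2)}_{t+\tau}\big)^2|a_2|^2\simeq\big(J_t^{(1)}\big)^2|a_1|^2,$$
which is the first assertion.

If $S_1$ is infinite, it is dense, so $\tau=0$ and $S_1\subset S_2$. Now (4) gives $J_t^{(2)}J_{t'}^{(2)}=\gamma^2J_t^{(1)}J_{t'}^{(1)}$ for distinct $t,t'\in S_2$. As in Lemma 3, this implies $Z_2=\pm\gamma Z_1$. ∎

It remains to check that the residual is admissible.

**Lemma 5.** *Under **A₁** with $b=0$, the function*
$$Z(\lambda)=\int_0^Te^{-i\lambda t}dL(t)-L(T)\chi(\lambda)\tag{5}$$
*is a.s. a jump sum, whose times and sizes are those of the jumps of $L$ in $(0,T)$.*

*Proof.* The jump times can be enumerated as a finite or infinite sequence of independent uniform variables. This gives property 1.

Let $L_\delta$ be the compensated sum of the jumps of modulus at most $\delta$. Put $Y_\delta(\lambda)=\int_0^Te^{-i\lambda t}dL_\delta(t)$, where integrals are defined pathwise by integration by parts. A linear function added to $L$ does not change (5), so
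$$Z-Z^\delta=Y_\delta-L_\delta(T)\chi.$$
By the Lévy–Itô decomposition [16, Theorem 19.2], $\sup_{[0,T]}|L_\delta|\to0$ a.s. as $\delta\downarrow0$. This gives property 2.

By Itô's formula,
$$|Y_\delta(\lambda)|^2=\sum_{|J_t|\le\delta}J_t^2+2\int_0^T\!\!\int_0^{t-}\cos\lambda(t-s)\,dL_\delta(s)\,dL_\delta(t).$$
The mean of the last term over a window $\Delta$ has second moment at most
$$4d_2^2T\int_0^\infty\min\Big(1,\frac2{|\Delta|v}\Big)^2dv=\frac{16d_2^2T}{|\Delta|}.$$
These bounds are summable over the windows. Hence a.s. $\big\|\,|Z-Z^\delta|^2\big\|=\sum_{|J_t|\le\delta}J_t^2$ for all rational $\delta>0$. Property 3 follows. ∎

**Lemma 6.** *(i) Under **A₁** and **A₂**, a.s. $F_\varepsilon=aZ+U+e_TV$ on a half-line, with $Z$ given by (5) and with symbols $U,V$. Under **A₃** these symbols are analytic.*

*(ii) If $h\in C^\infty[0,T]$, then $F_h=U+e_TV$ with symbols $U,V$. If $h$ is analytic in a neighbourhood of $[0,T]$, the same holds with analytic symbols and an exponentially small remainder.*

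*Proof.* (i) For $\phi\in L_2(\mathbb R)$ with inverse Fourier transform $\check\phi$, put $\Lambda(\phi)=\int\check\phi(-s)\,dL(s)$. Then $\mathrm E|\Lambda(\phi)|^2=(2\pi)^{-1}d_2\|\phi\|_2^2$. Define
$$D_\lambda(\mu)=\int_0^Te^{i(\mu-\lambda)t}dt,\qquad Q_\lambda(\mu)=\frac{a(\mu)-a(\lambda)}{i(\mu-\lambda)}.$$
We have $F_\varepsilon(\lambda)=\Lambda(aD_\lambda)$ and $\Lambda(D_\lambda)=Z(\lambda)+L(T)\chi(\lambda)$, and
$$a(\mu)D_\lambda(\mu)=a(\lambda)D_\lambda(\mu)-Q_\lambda(\mu)+e_T(\lambda)\,e^{i\mu T}Q_\lambda(\mu).$$
The term $L(T)a\chi$ already has the required form. So it suffices to show that $\Lambda(Q_\lambda)$ and $\Lambda(e^{i\mu T}Q_\lambda)$ have versions that are symbols. The identity then holds for all large $\lambda$ simultaneously, by continuity. The two cases are alike, and we treat $U(\lambda)=\Lambda(Q_\lambda)$.

For $|\mu-\lambda|\le\lambda/2$ use $iQ_\lambda(\mu)=\int_0^1a'(\mu+y(\lambda-\mu))\,dy$. For other $\mu$ use the Leibniz rule. For $\lambda\ge\lambda_0$, with $\lambda_0$ large, this gives
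$$\begin{aligned}\|\partial_\lambda^kQ_\lambda\|_2\le{}&\lambda^{1/2}\max_{[\lambda/2,\,3\lambda/2]}|a^{(k+1)}|+k!\Big(\frac2\lambda\Big)^{k+1}\|a\|_2\\&+2\sum_{j=0}^k\frac{k!}{(k-j)!}\Big(\frac2\lambda\Big)^{j+1/2}|a^{(k-j)}(\lambda)|\ \le\ C_k\lambda^{m-k}.\end{aligned}$$
If $a$ is an analytic symbol, one can take $C_k=A^{k+1}k!$.

Thus $U$ is infinitely differentiable in mean square and has a smooth version. The variable
$$\Xi=\sum_{k\ge0}2^{-k}C_k^{-2}\int_{\lambda_0}^\infty|U^{(k)}(\lambda)|^2\lambda^{2k-2m-2}d\lambda$$
has finite mean. With a constant $K$ depending only on $m$,
$$|U^{(k)}(\lambda)|^2\le\frac2\lambda\int_\lambda^{2\lambda}|U^{(k)}|^2+2\lambda\int_\lambda^{2\lambda}|U^{(k+1)}|^2\le K\,\Xi\,2^k(C_k^2+C_{k+1}^2)\,\lambda^{2m+1-2k}.$$
This proves (i).

(ii) Extend $h$ to a smooth function with compact support, and take
$$U=\int_0^\infty e^{-i\lambda t}h(t)\,dt,\qquad V=-\int_0^\infty e^{-i\lambda t}h(T+t)\,dt.$$
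Integration by parts shows that their $k$-th derivatives are $O(\lambda^{-k-1})$.

If $h$ is analytic, replace $[0,T]$ by the other three sides of the rectangle with vertices $0,-i\delta,T-i\delta,T$, for small $\delta$. The horizontal side contributes $O(e^{-\delta\lambda})$. The left side gives $U=-i\int_0^\delta e^{-\lambda y}h(-iy)\,dy$, for which $|U^{(k)}|\le k!\lambda^{-k-1}\max|h|$. The right side gives $e_TV$ in the same way. ∎

*Proof of Theorem 1.* By Lemmas 5 and 6, the residual $r$ is a.s. admissible with the true transfer function and the jump sum (5). To define $\Psi$ at a given periodogram, take any admissible function with that periodogram and at least three jump times. Return its $|a|^2$ and, if it has infinitely many jumps, their times and sizes. By Lemma 4, the result does not depend on the choice, up to the stated transformations. ∎

*Proof of Corollary 1.* Restrict the choice to transfer functions satisfying **A₃**. For two such functions, $|a_1/a_2|^2$ is a power of $\lambda$ times a function holomorphic and nonzero at infinity. If $|a_1/a_2|^2\simeq\gamma^2$, this ratio is therefore constant for large $\lambda$. It is real analytic on $(0,\infty)$ and even, so it is constant for all $\lambda\ne0$. ∎

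## 4 Recovery of the path and of the kernel

We now turn to the periodogram of the observations themselves.

**C₂.** The function $g(\cdot,\alpha_0)$ is analytic in a neighbourhood of $[0,T]$.

This covers trigonometric, polynomial and chirp regression functions.

**Theorem 2.** *Consider the class of models satisfying **A₁**, **A₃**, **C₂**, $b=0$ and $\Pi(\mathbb R)=\infty$. Apart from the simultaneous reversal $X\mapsto X^\#$, $\hat a(t)\mapsto\hat a(-t)$, the periodogram $I_T^X$ determines the path $X\in L_2[0,T]$ up to sign and the kernel $\hat a$ up to a nonzero real factor.*

**Theorem 3.** *Let **A₁** and **A₂** hold, let $g(\cdot,\alpha_0)\in C^\infty[0,T]$, and let $b>0$.*

*(i) For all sufficiently small real $c$, replacing $a$ by*
$$a_c(\lambda)=a(\lambda)\,\frac{1+c+i\lambda}{1+i\lambda}$$
*changes the law of $X$ on $[0,T]$ to an equivalent one, also conditionally on the jumps of $L$. So even the whole path does not determine $f$ up to a constant factor and a flat summand.*

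*(ii) The periodogram $I_T^X$ does not determine $X$ up to sign and reversal, even in the class consisting of this one model.*

Consequently, under **A₁**, **A₃** and **C₂**, if $L$ is not a compensated compound Poisson process, the periodogram determines the path up to sign and reversal *if and only if* $L$ has no Gaussian component.

For $a$ satisfying **A₃**, let $N(a)$ be the finite set of non-real points among the $\zeta_j$ and $\overline\zeta_j$. We call $x$ *strongly admissible* with $(a,Z)$ if:

- $a$ satisfies **A₃** and $Z$ is a jump sum with infinitely many times;
- (3) holds with analytic symbols and an exponentially small remainder;
- $F_x$ has no zeros in $N(a)$.

Then $x^\#$ is strongly admissible with $(\overline a,Z^\#)$.

**Lemma 7.** *Let $x_1,x_2$ be strongly admissible and have the same periodogram. Then, after reversing $x_2$ and its pair if necessary, $x_2=\pm x_1$ and $a_2/a_1$ is a real constant.*

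*Proof.* Write $F_i=F_{x_i}$. By Lemma 4, after a reversal and multiplication of $a_2$ by a real constant, we may assume that $Z_1=Z_2=Z$.

Apply the analytic part of Lemma 1 to $|F_1|^2=|F_2|^2$, at the frequencies $t-t'$, $-t$ and $T-t$ with distinct $t,t'\in S$. It shows that
$$|a_1|^2-|a_2|^2,\qquad\overline a_1U_1-\overline a_2U_2,\qquad\overline a_1V_1-\overline a_2V_2$$
are exponentially small. By (3), $Z$ grows at most polynomially. Hence $\overline a_1F_1-\overline a_2F_2$ is exponentially small, and so is
$$H=F_2-\varphi F_1,\qquad\varphi=\overline a_1/\overline a_2.$$

For large $R$, the function $\varphi$ continues analytically from $[R,\infty)$ to the region $\{|z|\ge R,\ \operatorname{Im}z\le0\}$, with polynomial growth. Both $F_i$ are bounded there. So $z^{-n}H(z)$ is bounded in this region for some $n$. The map $z\mapsto z+R^2/z$ turns it into a bounded analytic function in the lower half-plane whose boundary values decrease exponentially at $+\infty$. For a nonzero bounded analytic function in a half-plane, the logarithm of the boundary modulus is integrable against $(1+\lambda^2)^{-1}d\lambda$; see [17]. Therefore $H=0$.

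The function $F_1$ is not identically zero, since otherwise Lemma 1 would make $|a_1|^2$ flat. Thus $\Theta=F_2/F_1$ is meromorphic in $\mathbb C$ and equals $\varphi$ on a half-line. By **A₃**, the function $\Theta'/\Theta$ is rational, vanishes at infinity, and has its non-real poles in $N(a_1)\cup N(a_2)$.

The equality of the periodograms gives $\Theta(z)\overline{\Theta(\overline z)}=1$. So $\Theta$ has no real zeros or poles, and its zeros are the conjugates of its poles. Suppose $\zeta$ is a pole. Then $F_1(\zeta)=0$ and $F_2(\overline\zeta)=0$, while the pair $\{\zeta,\overline\zeta\}$ lies in $N(a_1)$ or in $N(a_2)$. This contradicts strong admissibility.

Hence $\Theta'/\Theta$ has no poles and vanishes identically. The constant $\Theta$ has modulus one, and it is real because $x_1,x_2$ are real. So $\Theta=\varphi=\pm1$. ∎

*Proof of Theorem 2.* In view of Lemma 7, it suffices to show that $X$ is a.s. strongly admissible. By Lemmas 5 and 6, only the condition on zeros remains.

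For fixed $\zeta\in\mathbb C$,
$$F_X(\zeta)=F_{g(\cdot,\alpha_0)}(\zeta)+\int k(s)\,dL(s),$$
where $k(-s)$ has Fourier transform $aD_\zeta\not\equiv0$. Since $\Pi(\mathbb R)=\infty$, the real or the imaginary part of this integral is infinitely divisible with infinite Lévy measure. Such a law has no atoms [16, Theorem 27.4]. So $F_X(\zeta)\ne0$ a.s., and the set $N(a)$ is finite. ∎

*Proof of Theorem 3.* Write $\varepsilon=\varepsilon_J+Y$, where $\varepsilon_J$ is driven by the jumps and $Y$ by the Gaussian component. Condition on all jumps of $L$. By Lemma B.1, the law of $X$ is then a Gaussian measure on the Sobolev space $\mathbb X=H^{\max(\nu-1,0)}[0,T]$, with dense Cameron–Martin space $\mathbb H=H^\nu[0,T]$.

The operators
$$K_\zeta x(t)=\int_0^te^{i\zeta(t-v)}x(v)\,dv$$
gain one derivative. Their real and imaginary parts are therefore bounded from $\mathbb X$ to $\mathbb H$, and they depend smoothly on $\zeta\in\mathbb C$.

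(i) Replacing $a$ by $a_c$ adds to $X$ the function
$$c\int_{-\infty}^te^{-(t-v)}\varepsilon(v)\,dv=c\,K_i\varepsilon(t)+c\,e^{-t}\int_{-\infty}^0e^v\varepsilon(v)\,dv.$$
The contribution of $\varepsilon_J$ shifts the conditional mean by an element of $\mathbb H$. The contribution of $Y$ is $cW$, where $W$ is $\mathbb H$-valued and jointly Gaussian with $Y$.

Regressing $W$ on $Y|_{[0,T]}$ gives $W=AY+W'$. Here $A$ is the measurable extension of a Hilbert–Schmidt operator on $\mathbb H$, and $W'$ is independent of $Y|_{[0,T]}$, with a trace-class covariance $Q$ on $\mathbb H$. Relative to $\mathbb H$, the covariance of $Y+cW$ is
$$(\mathrm{id}+cA)(\mathrm{id}+cA)^*+c^2Q.$$
This is a Hilbert–Schmidt perturbation of the identity, and it is invertible for small $c$, independently of the jumps. By the Feldman–Hájek theorem (Appendix B) the conditional laws are equivalent. Hence so are the unconditional ones. For small $c\ne0$, the ratio $|a_c/a|^2=1+(2c+c^2)/(1+\lambda^2)$ is not a constant plus a flat function.

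(ii) We use the classical reflection of zeros [9, 10]. Let $x_0(t)=e^t$. The zeros of $F_{x_0}$ are the simple zeros $2\pi k/T-i$, $k\in\mathbb Z\setminus\{0\}$. For $x$ near $x_0$ in $\mathbb X$, the function $F_x$ has a simple zero $\zeta=\zeta(x)$ near $2\pi/T-i$, depending smoothly on $x$. It also vanishes at $-\overline\zeta$. Write
$$\beta(z)=\frac{(z-\overline\zeta)(z+\zeta)}{(z-\zeta)(z+\overline\zeta)}=1+\frac p{z-\zeta}-\frac{\overline p}{z+\overline\zeta},\qquad\Phi(x)=x+2\operatorname{Re}(ipK_\zeta x).$$
Since $K_\zeta x$ vanishes at $0$ and $T$, its transform is $F_x(z)/(i(z-\zeta))$. Thus $F_{\Phi(x)}=\beta F_x$. As $|\beta|=1$ on $\mathbb R$, the functions $x$ and $\Phi(x)$ have the same periodogram.

The same construction near $\Phi(x_0)$, applied to the simple zero near $2\pi/T+i$, inverts $\Phi$. So $\Phi$ is a diffeomorphism on a neighbourhood $O$ of $x_0$, and $\Phi-\mathrm{id}$ is smooth as a map into $\mathbb H$.

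The function $F_{\Phi(x_0)}$ has zeros in both open half-planes, unlike $F_{x_0}$ and $F_{x_0^\#}$. After shrinking $O$ we therefore have $\Phi(x)\notin\{\pm x,\pm x^\#\}$ for all $x\in O$.

Every conditional law gives $O$ positive mass. By Ramer's theorem (Appendix B), $\Phi$ and $\Phi^{-1}$ preserve its null sets. Both facts pass to the unconditional law of $X$.

Suppose the periodogram determined the path on a Borel event of probability one. The image $\mathcal X$ of this event in $\mathbb X$ is an analytic set, hence measurable, and it has full measure. For almost every $x\in O$, both $x$ and $\Phi(x)$ lie in $\mathcal X$. They have the same periodogram but are not related by sign or reversal, a contradiction. ∎

*Remark 2.* If $h$ has analytic paths, Lemma 7 also applies to the residual. The residual periodogram then determines $r$ and $\hat a$ in the sense of Theorem 2, on the event that $F_r$ has no zeros in $N(a)$.

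## 5 Example. A pendulum driven by random impulses

The main example of [5] is the stationary solution of
$$\ddot\varepsilon+2\theta_1\dot\varepsilon+(\theta_1^2+\theta_2^2)\varepsilon=\dot L,\qquad\theta_1,\theta_2>0,\tag{6}$$
where $\theta_1$ is the damping and $\theta_2$ the damped frequency. Its transfer function $a(\lambda)=-(\lambda-\theta_2-i\theta_1)^{-1}(\lambda+\theta_2-i\theta_1)^{-1}$ satisfies **A₃**, and
$$f(\lambda)=\frac{d_2}{2\pi(\lambda^4+p\lambda^2+q)},\qquad p=2(\theta_1^2-\theta_2^2),\quad q=(\theta_1^2+\theta_2^2)^2.$$
Let $b=0$, and let $g$ be a trigonometric regression function with positive frequencies. By Corollary 1, the residual periodogram determines $\theta_1$ and $\theta_2$ exactly as soon as three impulses have occurred.

For finite $\Pi$ the recovery is explicit. Consider the sample covariance $R(v)=\int e^{i\lambda v}I_T^r(\lambda)\,d\lambda$. The inverse Fourier transform of a symbol is smooth away from the origin. So by (3), $R$ is smooth off $S^+-S^+$, and near a difference $s=t-t'$ of two distinct jump times,
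$$R(v)=\frac{J_tJ_{t'}}{Td_2}\,B(v-s)+\text{a smooth function}.$$
Write $[R^{(k)}]$ for the jump of the $k$-th derivative at $s$. The equation $B^{(4)}-pB''+qB=d_2\delta_0$ gives
$$p=\frac{[R^{(5)}]}{[R^{(3)}]},\qquad q=p^2-\frac{[R^{(7)}]}{[R^{(3)}]},\qquad\theta_1^2=\frac{\sqrt q}2+\frac p4,\qquad\theta_2^2=\frac{\sqrt q}2-\frac p4.$$
Such points $s$ can be recognized when $r(0)r(T)\ne0$. They are the points of $(0,T)$ at which $R''$ is continuous and $R'''$ jumps. Indeed, $R''$ itself jumps at the other singular points, $t$ and $T-t$, because
$$TR''(v)=r(T)r'(T-v)-r(0)r'(v)-\int_v^Tr'(y-v)r'(y)\,dy.$$

For infinite $\Pi$, Theorem 2 applies, and causality of the kernel fixes the direction of time. So $I_T^X$ determines $\pm X$. The jumps of $\dot X$ are those of $L$, and they determine $L$ on $[0,T]$ up to a linear function. By (6), the image of $g(\cdot,\alpha_0)$ under the pendulum operator is then known up to an additive constant. This operator multiplies each harmonic by a known nonzero number. Thus one periodogram, on an arbitrarily short interval, gives $\theta_1$ and $\theta_2$ and, up to a common sign, both the regression function and the noise path.

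## Appendix A. Almost periodic functions with polynomial coefficients

We use the Remez inequality [18] in the following form. If $P$ is a real polynomial of degree at most $d$, and $D$ is a subset of positive measure of an interval $\Delta$, then
$$\max_\Delta|P|\le(4|\Delta|/|D|)^d\sup_D|P|.$$
For vectors we write $P\cdot G=\sum P_jG_j$.

**Lemma A.1.** *Let $G_1,\dots,G_N\in\mathcal B$, and let the functions $s\mapsto c_s(G_j)$ be linearly independent. There are $\eta>0$ and $C>1$ such that*
$$\max_\Delta|P|\le C^{d+1}M_\Delta|P\cdot G|$$
*for every block $\Delta$ with sufficiently large left end, every $d\le\eta|\Delta|$, and every $\mathbb C^N$-valued polynomial $P$ of degree at most $d$.*

*Proof.* Let $P\ne0$ and $v=P/|P|$. We first show that, for some $\eta>0$ and all such $\Delta$ and $P$,
$$M_\Delta|v\cdot G|\ge\eta.\tag{7}$$
Otherwise there is a sequence of blocks tending to infinity, and of polynomials, along which $d/|\Delta|\to0$ and $M_\Delta|v\cdot G|\to0$.

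The real and imaginary parts of $\overline v_lv_j$ are rational functions of degree at most $2d$ with values in $[-1,1]$. Each therefore has total variation at most $4d$. Integration by parts gives
$$|M_\Delta(\overline v_lv_je_s)|\le\frac{2+8d}{|s||\Delta|}\to0,\qquad s\ne0.$$
Passing to a subsequence, let $M_\Delta(\overline v_lv_j)\to\Gamma_{lj}$. The matrix $\Gamma$ has trace one. Approximating $G_j$ by exponential sums, we get
$$M_\Delta(\overline v_lv_jG_je_{-s})\to\Gamma_{lj}\,c_s(G_j).$$
Summation over $j$ gives $\sum_j\Gamma_{lj}c_s(G_j)=0$ for all $l$ and $s$. Hence $\Gamma=0$, a contradiction. This proves (7).

Choose a vector $H$ of exponential sums with $M_\Delta|G-H|\le\eta/4$ for all sufficiently remote blocks, and let $K=\sup|H|$. Put $D=\{\lambda\in\Delta:|v\cdot G|\ge\eta/4\}$. By (7),
$$\eta\le\frac\eta2+K\frac{|D|}{|\Delta|},\qquad\text{so}\qquad|D|\ge\frac{\eta|\Delta|}{2K}.$$
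On $D$ we have $|P|\le4|P\cdot G|/\eta$. Markov's inequality then gives $|P|\le16K\eta^{-2}M_\Delta|P\cdot G|$ on at least half of $D$. It remains to apply the Remez inequality to $\operatorname{Re}(P\cdot\xi)$ for all unit vectors $\xi\in\mathbb C^N$. ∎

## Appendix B. Gaussian measures

Let $\mu$ be a Gaussian measure on a separable Hilbert space $\mathbb X$, with dense Cameron–Martin space $\mathbb H$. Then $\mu$ charges every nonempty open set, and the embedding $\mathbb H\subset\mathbb X$ is Hilbert–Schmidt [19]. Two further known results are used.

*The Feldman–Hájek theorem* [19, Chapter 6]. A Gaussian measure is equivalent to $\mu$ if its mean differs from that of $\mu$ by an element of $\mathbb H$, and its covariance relative to $\mathbb H$ is an invertible Hilbert–Schmidt perturbation of the identity.

*Ramer's theorem* [20], in a special case. Let $\Phi$ be a $C^1$-diffeomorphism between open subsets of $\mathbb X$, and let $\Phi-\mathrm{id}$ be $C^1$ as a map into $\mathbb H$. Then $\Phi$ and $\Phi^{-1}$ take $\mu$-null sets to $\mu$-null sets. The Hilbert–Schmidt condition on the derivative required in [20] follows here from that of the embedding. The hypotheses are invariant under translation, so $\mu$ need not be centred.

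**Lemma B.1.** *Under **A₁**, **A₂** and $b>0$, the paths of $\varepsilon_J$ and $Y$ belong a.s. to $H^{\max(\nu-1,0)}[0,T]$. The Cameron–Martin space of $Y$ on $[0,T]$ is $H^\nu[0,T]$, with an equivalent norm.*

*Proof.* The first claim follows from $\int(1+\lambda^2)^{\max(\nu-1,0)}|a|^2d\lambda<\infty$.

For the second, by duality it suffices to show that, for $\phi\in L_2[0,T]$, the variance
$$\mathrm E\Big(\int_0^T\phi\,Y\,dt\Big)^2=\frac b{2\pi}\int|a|^2|F_\phi|^2d\lambda$$
is comparable to the squared norm of $\phi$ in $H^{-\nu}(\mathbb R)$. Choose $R$ so that the bounds in **A₂** hold for $|\lambda|\ge R$. By the Arzelà–Ascoli theorem, the map $\phi\mapsto F_\phi|_{[-R,R]}$ is compact from the $H^{-\nu}$ norm to $C[-R,R]$. In particular it is bounded, which gives the upper estimate.

Suppose the lower estimate fails. Then there is a sequence of unit norm whose variances tend to zero. Its parts at frequencies $|\lambda|\ge R$ tend to zero in $H^{-\nu}$. By compactness, a subsequence converges to a nonzero distribution supported in $[0,T]$ whose Fourier transform vanishes for $|\lambda|>R$. This is impossible, since that transform is entire. ∎
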